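# Feedback Capacity and the Exact Curse of Horizon for Bandits with Mediator Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy optimization with mediator feedback, the learner picks a policy and observes a trajectory of $H$ steps together with its loss. The regret is known to be bounded in terms of the chi-squared capacity of the channel from policies to trajectories. We ask how this capacity, and the regret itself, grow with $H$ when the action distribution at each step must lie in the convex hull of a finite set $\Theta$. Since feedback does not increase Shannon capacity, one might expect the one-step capacity to set the rate. We show that in general it does not, and we give a single-letter formula for the true rate, which we call the feedback capacity. More generally, for every $\Theta$ and every number of episodes, we determine the exact exponent in $H$ of the worst-case regret as the value of a concave program. EXP4 attains this exponent under unknown dynamics and adversarial losses. The matching lower bound holds under known deterministic dynamics and i.i.d. losses.

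## 1 Introduction

In many bandit problems, a decision affects the loss only through a random outcome that the learner gets to see. Decisions with similar outcome distributions can then share their data. The mediator feedback model (Papini et al., 2019; Metelli et al., 2021) describes this situation by identifying each decision, or policy, with a distribution over outcomes. Eldowa et al. (2024) treated the policy set as a communication channel and bounded the regret through its chi-squared capacity $\mathcal C$.

The model comes from reinforcement learning, where an outcome is a trajectory of $H$ steps. There, the similarity between policies is usually known only one step at a time. For instance, every policy may be $\epsilon$-greedy, or may keep its action probabilities close to those of a reference distribution. Such a constraint is described by a set $\Theta$ of action distributions. In channel language, an episode consists of $H$ uses of $\Theta$. Because a policy can react to earlier actions, these are uses *with feedback*.

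Shannon (1956) proved that $H$ uses of a memoryless channel have $H$ times the capacity of one use, with or without feedback. The chi-squared analogue would bound one plus the capacity of an episode by $(1+\mathcal C(\Theta))^H$. This leads to our question: *does feedback increase the chi-squared capacity, and at what rate does the regret grow with the length of an episode?*

### 1.1 Prior Results

Consider a class $\Pi$ of $N$ policies and $T$ episodes. McMahan and Streeter (2009) obtained regret of order $\sqrt{(1+\mathcal V(\Pi))T\log N}$, where $1+\mathcal V$ is an effective size of the class. For stochastic losses, Papini et al. (2019) obtained bounds in terms of Rényi diameters, including the chi-squared diameter $d_{\chi^2}$. Eldowa et al. (2024) proved that EXP4 (Auer et al., 2002) has regret of order $\sqrt{\mathcal C(\Pi)T\log N}+\log N$, and that $\mathcal C\le\min\{\mathcal V,d_{\chi^2}\}$. Later work improved the logarithmic factor (Cesa-Bianchi et al., 2024) and the best-of-both-worlds guarantees (Drazkowski et al., 2026).

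Both $1+\mathcal V$ and $1+d_{\chi^2}$ compound at most multiplicatively along a trajectory. These results therefore give regret of order $\sqrt{b^HT\log N}$ with $b=1+\min\{\mathcal V(\Theta),d_{\chi^2}(\Theta)\}$.

For deterministic policies over $K$ actions, the worst-case complexity is known to scale as $K^H$ (Kearns et al., 1999; Krishnamurthy et al., 2016). Jia et al. (2023) and Li et al. (2026) refine this through the spanning capacity, again for deterministic policies. We know of no earlier determination of the regret exponent for a general $\Theta$.

### 1.2 Contributions

In Section 3, we define the feedback capacity $\mathcal C_{\rm fb}(\Theta)$ and an exponent $r(\beta)$ through concave programs that do not involve $H$. We prove that EXP4 has regret at most $2e^{Hr(\beta)}\sqrt{\log(eN)}$ after $T=e^{\beta H}$ episodes, in any Markov decision process (MDP).

In Section 4, we prove a lower bound of $e^{Hr(\beta)-O(\sqrt{H\log H})}$, uniformly in $T$, using at most $|\Theta|^H$ policies. Thus $r$ is the exact exponent. It equals $\beta$ until $\beta$ reaches the Shannon capacity of $\Theta$. For all sufficiently large $\beta$, it corresponds to regret $\sqrt{(1+\mathcal C_{\rm fb})^HT}$. We also show that $1+\mathcal C_{\rm fb}$ is the exact growth rate of the worst-case capacity of an episode.

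The feedback capacity strictly exceeds $\mathcal C$ exactly when $\mathcal C<\mathcal V$. It can also stay bounded while $\mathcal V$ and $d_{\chi^2}$ both diverge, so the base $b$ above can be too large by an arbitrary factor.

In Section 5, we show that the base $1+\mathcal C$ does suffice in two easier problems: competing with open-loop policies when $|\Theta|=2$, and identifying a good policy without regard to regret.

### 1.3 Additional Related Works

Our dual formula involves a function of two parameters. On one edge of its domain, it is the function that governs coding above capacity (Arimoto, 1973; Dueck and Körner, 1979), where feedback does not change the exponent (Csiszár and Körner, 1982). On another edge, it gives the Rényi diameters used by Papini et al. (2019), who also work with moments of order between one and two.

Our hard policies borrow the idea of confirming or rejecting a transmission from Yamamoto and Itoh (1979), although in the main case we merge confirmation and transmission into one phase. Wagner et al. (2020) use feedback to reshape the information density for a different purpose, namely second-order coding rates.

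## 2 Preliminaries

We first collect the information-theoretic quantities we need and then state the learning problem. Logarithms are natural.

### 2.1 Information Theory Background

Let $\Theta$ be a finite set of distributions on a finite set, and let $\tau$ be a prior on $\Theta$. Write $Z_s(x)=\sum_\theta\tau(\theta)\theta(x)^s$. Following Eldowa et al. (2024), define

$$
Q_\tau(\Theta)=\sum_x\frac{Z_2(x)}{Z_1(x)}-1,\qquad \mathcal C(\Theta)=\sup_\tau Q_\tau(\Theta),
$$

$$
\mathcal V(\Theta)=\sum_x\max_\theta\theta(x)-1,\qquad d_{\chi^2}(\Theta)=\max_{\theta,\theta'}\chi^2(\theta\,\|\,\theta').
$$

Outcomes with $Z_1(x)=0$ are omitted from all sums. Equivalently, $Q_\tau=\sum_\theta\tau(\theta)\chi^2(\theta\,\|\,Z_1)$. We write $\mathcal C_{\rm KL}(\Theta)$ for the Shannon capacity and $\operatorname{Ent}$ for Shannon entropy.

For $0\le\lambda<1$ and $\sigma\ge0$, Hölder's inequality gives

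$$
Z_{1+\lambda+\sigma}\le Z_1^{\lambda}Z_q^{1-\lambda},\qquad\text{where } q=\frac{1+\sigma}{1-\lambda}.\tag{1}
$$

The type of a sequence is its empirical distribution. Suppose $P$ is a joint type of length-$n$ sequences over $\mathcal Y\times\mathcal Y'$, and $\mathbf y$ has the first marginal of $P$ as its type. Then (Csiszár and Körner, 2011, Lemma 2.5)

$$
\frac{e^{n\operatorname{Ent}(Y'\mid Y)}}{(n+1)^{|\mathcal Y||\mathcal Y'|}}\le\#\{\mathbf y':(\mathbf y,\mathbf y')\text{ has type }P\}\le e^{n\operatorname{Ent}(Y'\mid Y)},\tag{2}
$$

where $(Y,Y')\sim P$. By symmetry, the count does not depend on $\mathbf y$.

### 2.2 Problem Setting

Let $\mathcal A$ be a set of $K$ actions. Let $\Theta$ be a finite set of at least two distributions on $\mathcal A$, called *rules*, such that every action has positive probability under some rule. We call $\Theta$ *regular* if all its rules have full support, and *singular* otherwise. Complexity measures written without an argument refer to $\Theta$.

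Consider an MDP with $H$ steps, a finite state space, and action set $\mathcal A$. A policy $\pi$ is *admissible* if $\pi(\cdot\mid z)$ lies in the convex hull $\operatorname{co}(\Theta)$ for every state $z$. The state may record the step index or the whole past. We write $\pi(x)$ for the probability that $\pi$ generates the full or partial trajectory $x=(z_1,a_1,z_2,a_2,\dots)$.

The learner is given a class $\Pi$ of $N\ge2$ admissible policies. Before play starts, the environment draws loss functions $\ell_1,\dots,\ell_T$ from full trajectories to $[0,1]$. In episode $t$, the learner executes an admissible policy $\xi_t$ and observes $X_t\sim\xi_t$ and $\ell_t(X_t)$. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T\langle\xi_t,\ell_t\rangle-\min_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\langle\pi,\ell_t\rangle .
$$

Requiring $\xi_t\in\Pi$ gives the usual mediator feedback protocol. Our upper bound respects this requirement, and our lower bound holds without it. We denote by $\mathcal C(\Pi)$ the capacity of the trajectory distributions of $\Pi$, and we set $\beta=(\log T)/H$.

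## 3 The Feedback Capacity: A Regret Bound for Long Episodes

### 3.1 The Feedback Capacity and the Regret Exponent

Let $\mathcal P$ be the set of laws of triples $(U,V,A)\in\Theta\times\Theta\times\mathcal A$ with $V(A)>0$ almost surely. For $P\in\mathcal P$, put

$$
D=\mathbb E\log\frac{P(A\mid U,V)}{V(A)},\qquad I=I(V;A\mid U),\qquad J=\mathbb E\log\frac{V(A)}{U(A)}.
$$

If $\Theta$ is singular, we instead set $J=+\infty$ for every $P$.

In the lower bound, $V$ will be the rule a policy follows, and $U$ a fallback rule shared by all policies. The quantity $D\ge0$ will measure how unlikely the observed actions are. The quantities $I$ and $J$ will measure how well those actions distinguish a policy from its competitors and from the fallback, respectively.

We define the *feedback capacity* and the *regret exponent* by

$$
\log(1+\mathcal C_{\rm fb})=\max_{P\in\mathcal P}\big(\min\{I,J\}-D\big),\tag{3}
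$$

$$
r(\beta)=\max_{P\in\mathcal P}\ \min\Big\{\beta-D,\ \frac{\beta+I-D}2,\ \frac{\beta+J-D}2\Big\}.\tag{4}
$$

Each of $-D$, $I-D$, and (in the regular case) $J-D$ is a conditional entropy plus a linear function of $P$. Both objectives are therefore continuous and concave on the simplex $\mathcal P$.

To state the dual programs, let $\Lambda=\{(\lambda,\sigma):\lambda,\sigma\ge0,\ \lambda+\sigma\le1\}$ in the regular case. In the singular case, let $\Lambda=[0,1]\times\{0\}$, drop all terms multiplied by $\sigma$, and read $0^0$ as $1$. For $\lambda<1$ and $q$ as in (1), define

$$
F(\lambda,\sigma)=\max_{\theta'\in\Theta}\ \max_{p}\ \sum_a\theta'(a)^{-\sigma}\Big(\sum_\theta p(\theta)\theta(a)^q\Big)^{1-\lambda},
$$

where $p$ ranges over priors on $\Theta$. Set $F(1,0)=1+\mathcal V$. In the regular case, $F(0,1)=1+d_{\chi^2}$, so the two earlier complexity measures sit at two corners of $\Lambda$.

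**Lemma 1.** *The function $F$ is continuous on $\Lambda$, and*

$$
r(\beta)=\min_{(\lambda,\sigma)\in\Lambda}\frac{\beta+\log F(\lambda,\sigma)}{1+\lambda+\sigma},\qquad 1+\mathcal C_{\rm fb}=\min_{(\lambda,\sigma)\in\Lambda:\ \lambda+\sigma=1}F(\lambda,\sigma).
$$

**Proof.** We first show that

$$
\log F(\lambda,\sigma)=\max_{P\in\mathcal P}(\lambda I+\sigma J-D).\tag{5}
$$

Expanding the definitions gives

$$
\lambda I+\sigma J-D=\operatorname{Ent}(A\mid U)-(1-\lambda)I+\mathbb E\big[(1+\sigma)\log V(A)-\sigma\log U(A)\big].
$$

This is an average over the values of $U$, so we may take $U$ to be a constant $\theta'$. Then $-I=\max_p\mathbb E\log\big(p(V)/P(V\mid A)\big)$. For $\lambda<1$, the expression becomes

$$
\max_p\Big\{\operatorname{Ent}(A)-\sigma\,\mathbb E\log\theta'(A)+(1-\lambda)\,\mathbb E\log\frac{p(V)V(A)^q}{P(V\mid A)}\Big\}.
$$

Recall that the maximum of $\sum_i\nu_i\log(f_i/\nu_i)$ over distributions $\nu$ is $\log\sum_if_i$. Applying this to the law of $V$ given each action, and then to the law of $A$, proves (5). At $(1,0)$, the expression is $\operatorname{Ent}(A)+\mathbb E\log V(A)$, whose maximum is $\log\sum_a\max_\theta\theta(a)$. Continuity follows from (5), since $I$ and, in the regular case, $J$ are bounded.

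As $(\lambda,\sigma)$ ranges over $\Lambda$, the weights

$$
\frac{(1-\lambda-\sigma,\ 2\lambda,\ 2\sigma)}{1+\lambda+\sigma}
$$

produce every convex combination of the finite terms in (4). The resulting combination is $(\beta+\lambda I+\sigma J-D)/(1+\lambda+\sigma)$. The minimax theorem and (5) now give the first formula. The second follows in the same way, by combining $I-D$ and $J-D$ with weights $\lambda$ and $\sigma$. ∎

The next result compares the new quantities with the familiar ones.

**Proposition 2.**

*(a) We have $\mathcal C\le\mathcal C_{\rm fb}\le\min\{\mathcal V,d_{\chi^2}\}$. The first inequality is strict if and only if $\mathcal C<\mathcal V$. If $\Theta$ is singular, then $\mathcal C_{\rm fb}=\mathcal V$.*

*(b) We have $r(\beta)=\beta$ if and only if $\beta\le\mathcal C_{\rm KL}$. For every $\beta\geq 0$, some maximizer in (4) has $\min\{I,J\}\ge\mathcal C_{\rm KL}$.*

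*(c) We have $r(\beta)\le\frac12\big(\beta+\log(1+\mathcal C_{\rm fb})\big)$, with equality for all $\beta$ above a finite threshold $\beta_0(\Theta)$.*

**Proof.** (a) The upper bound and the singular case follow from Lemma 1 and the inequality $\mathcal C\le\mathcal V$.

In the regular case, $Q_\tau$ is continuous in $\tau$. Take a maximizer $\tau$, which charges at least two rules because $\mathcal C>0$. Let $\sigma\in(0,1]$ and $\lambda=1-\sigma$. By (1) and the strict convexity of $s\mapsto s^{-\sigma}$,

$$
1+\mathcal C\le\sum_aZ_1(a)^{-\sigma}Z_q(a)^{\sigma}<\sum_{\theta'}\tau(\theta')\sum_a\theta'(a)^{-\sigma}Z_q(a)^\sigma\le F(1-\sigma,\sigma).
$$

The minimum over $\sigma\in[0,1]$ is attained, and the value at $\sigma=0$ is $1+\mathcal V$. The claim follows.

(b) If $r(\beta)=\beta$, some $P$ has $D=0$ and $I\ge\beta$. Now $D=0$ means that $A\sim V$ given $(U,V)$, so $\beta\le I\le\mathcal C_{\rm KL}$.

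Next, let $U$ be constant, let $V$ follow a prior achieving the Shannon capacity, and let $A\sim V$. This law has $D=0$, $I=\mathcal C_{\rm KL}$, and $J\ge I$, since in the regular case $J-I=\mathrm{KL}(P_A\,\|\,U)$. If $\beta\le\mathcal C_{\rm KL}$, it attains the largest possible value, $\beta$. Otherwise, it shows that $r(\beta)\ge(\beta+\mathcal C_{\rm KL})/2$, so every maximizer has $\min\{I,J\}\ge\mathcal C_{\rm KL}+D$.

(c) The inequality is immediate. A maximizer of (3) gives equality once $\beta\ge\log(1+\mathcal C_{\rm fb})+2D$. ∎

### 3.2 A Regret Bound for EXP4

The sum defining $Q_\tau$ need not factor over the steps of an episode. The key is to replace it, through (1), by a larger sum whose growth can be controlled one step at a time.

**Lemma 3.** *Let $\tau$ be a prior on $\Pi$, and let $Z_s(x)=\sum_\pi\tau(\pi)\pi(x)^s$. For every $(\lambda,\sigma)\in\Lambda$ and $\gamma=\lambda+\sigma$,*

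$$
\sum_x\frac{Z_{1+\gamma}(x)}{Z_1(x)^\gamma}\le F(\lambda,\sigma)^H,
$$

*where the sum is over full trajectories. In particular, $1+\mathcal C(\Pi)\le(1+\mathcal C_{\rm fb})^H$.*

**Proof.** By continuity, we may assume $\lambda<1$. For a partial trajectory $y$, define

$$
\Gamma(y)=Z_1(y)^{-\sigma}Z_q(y)^{1-\lambda},
$$

with $\Gamma(y)=0$ if $Z_1(y)=0$. The empty trajectory has $\Gamma=1$. By (1), it suffices to bound $\sum_x\Gamma(x)$.

Appending a state $z$ to $y$ multiplies every $\pi(y)$ by the same transition probability. Since $-\sigma+q(1-\lambda)=1$, it multiplies $\Gamma(y)$ by that probability too. Hence $\sum_z\Gamma(yz)=\Gamma(y)$.

Now let $y$ end in a state $z$, with $Z_1(y)>0$. Write $\pi(\cdot\mid z)=\sum_\theta c_\pi(\theta)\theta$, where $c_\pi$ is a prior on $\Theta$. Define two further priors on $\Theta$:

$$
\nu=\sum_\pi\frac{\tau(\pi)\pi(y)}{Z_1(y)}\,c_\pi,\qquad p=\sum_\pi\frac{\tau(\pi)\pi(y)^q}{Z_q(y)}\,c_\pi .
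$$

Then $Z_1(ya)=Z_1(y)\sum_{\theta'}\nu(\theta')\theta'(a)$. Since $q\ge1$, we also have $Z_q(ya)\le Z_q(y)\sum_\theta p(\theta)\theta(a)^q$. The convexity of $s\mapsto s^{-\sigma}$ yields

$$
\sum_a\Gamma(ya)\le\Gamma(y)\sum_{\theta'}\nu(\theta')\sum_a\theta'(a)^{-\sigma}\Big(\sum_\theta p(\theta)\theta(a)^q\Big)^{1-\lambda}\le F(\lambda,\sigma)\,\Gamma(y).
$$

Induction over the $H$ steps proves the first claim. The second follows by taking $\gamma=1$ and applying Lemma 1. ∎

With learning rate $\eta$, EXP4 draws $\xi_t\in\Pi$ from $p_t(\pi)\propto\exp\big(-\eta\sum_{s<t}\hat\ell_s(\pi)\big)$, where

$$
\hat\ell_t(\pi)=\frac{\pi(X_t)}{\sum_{\pi'}p_t(\pi')\pi'(X_t)}\,\ell_t(X_t).
$$

Transition probabilities cancel in this ratio, so the learner does not need to know them.

**Theorem 4.** *Let $(\lambda,\sigma)$ attain the minimum for $r(\beta)$ in Lemma 1. Write $\gamma=\lambda+\sigma$ and $F=F(\lambda,\sigma)$. For every MDP, admissible class, and loss sequence, EXP4 with $\eta=\big(\log N/(TF^H)\big)^{1/(1+\gamma)}$ satisfies*

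$$
R_T\le2e^{Hr(\beta)}\sqrt{\log(eN)}\le2\sqrt{(1+\mathcal C_{\rm fb})^H\,T\log(eN)}.
$$

**Proof.** For $s\ge0$, we have $e^{-s}-1+s\le\min\{s,s^2/2\}\le s^{1+\gamma}$. Therefore,

$$
\log\sum_\pi p_t(\pi)e^{-\eta\hat\ell_t(\pi)}\le-\eta\langle p_t,\hat\ell_t\rangle+\eta^{1+\gamma}\langle p_t,\hat\ell_t^{\,1+\gamma}\rangle .
$$

Summed over $t$, the left side telescopes and is at least $-\log N-\eta\sum_t\hat\ell_t(\pi^*)$ for every $\pi^*\in\Pi$.

Given the losses and the past, $\hat\ell_t(\pi)$ has mean $\langle\pi,\ell_t\rangle$. Moreover, the conditional mean of $\langle p_t,\hat\ell_t^{\,1+\gamma}\rangle$ is at most the sum in Lemma 3 with $\tau=p_t$. Taking expectations gives

$$
R_T\le\frac{\log N}\eta+\eta^\gamma TF^H=2(TF^H)^{\frac1{1+\gamma}}(\log N)^{\frac\gamma{1+\gamma}}.
$$

Finally, $(TF^H)^{1/(1+\gamma)}=e^{Hr(\beta)}$ and $\gamma/(1+\gamma)\le1/2$. The second inequality is Proposition 2(c). ∎

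### 3.3 Examples

For regular $\Theta$, the Cauchy–Schwarz inequality gives a convenient bound:

$$
1+\mathcal C_{\rm fb}\le F(\tfrac12,\tfrac12)\le\max_{\theta,\theta'}\Big(\sum_a\theta(a)^3\,\sum_a\frac1{\theta'(a)}\Big)^{1/2}.\tag{6}
$$

#### 3.3.1 $\epsilon$-Greedy Rules

Let $\theta_b(a)=(1-\epsilon)/K+\epsilon\,\mathbb I\{a=b\}$ for $b\in\mathcal A$, so that $\epsilon$ is the weight of the greedy action. Eldowa et al. (2024) compute $\mathcal C=\epsilon^2(K-1)$ and $\mathcal V=\epsilon(K-1)$.

Take $U$ constant, $A$ uniform, and $V=\theta_A$. Then

$$
I=\log K,\qquad I-D=\log(1+\mathcal V),\qquad J=\frac{K-1}K\log\Big(1+\frac{K\epsilon}{1-\epsilon}\Big).
$$

We have $1+3K/2\ge K^{K/(K-1)}$ for all $K\ge2$. This can be checked directly for $K\le4$, and follows from $K^{1/(K-1)}<3/2$ for $K\ge5$. Thus $J\ge I$ whenever $\epsilon\ge3/5$, and in that range

$$
\mathcal C_{\rm fb}=\epsilon(K-1).
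$$

For exploration probabilities up to $40\%$, feedback therefore removes the entire advantage of $\mathcal C$ over $\mathcal V$.

#### 3.3.2 Rules Close to a Fair Coin

Let $\mathcal A=\{\pm1\}$ and $\theta_b(a)=(1+\epsilon ab)/2$ for $b=\pm1$, with $\epsilon$ small. Here $\mathcal C=\epsilon^2$, $\mathcal V=\epsilon$, and $d_{\chi^2}=4\epsilon^2/(1-\epsilon^2)$.

By (6), $1+\mathcal C_{\rm fb}\le\sqrt{(1+3\epsilon^2)/(1-\epsilon^2)}$. For a lower bound, take $U=\theta_{-1}$ and $V=\theta_B$, with $P(B=1)=2/3$ and $\mathbb E[A\mid B]=3\epsilon B$. A Taylor expansion gives $D=2\epsilon^2$ and $I=J=4\epsilon^2$, up to $O(\epsilon^4)$. Hence

$$
\mathcal C_{\rm fb}=2\epsilon^2+O(\epsilon^4).
$$

To first order, feedback doubles the capacity, and the result differs from all three earlier measures.

#### 3.3.3 One Heavy and One Light Action

Let $\Theta$ consist of all permutations of the probability vector $(K^{-2/3},K^{-2},c,\dots,c)$. As $K\to\infty$, we have $c\sim1/K$, so $\sum_a\theta(a)^3\sim2K^{-2}$ and $\sum_a1/\theta(a)\sim2K^2$. By (6), $\mathcal C_{\rm fb}\le1+o(1)$. In contrast, $1+\mathcal V=K^{1/3}$ and $1+d_{\chi^2}\ge K^{2/3}$.

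## 4 Lower Bounds

We now show that the exponents in Lemma 3 and Theorem 4 cannot be improved. We use the *tree MDP*, whose state is the sequence of past actions. Its trajectories are identified with $\mathcal A^H$, and any trajectory loss can be paid at the last step. An environment $\mu:\mathcal A^H\to[0,1]$ draws each $\ell_t(x)$ independently from a Bernoulli distribution with mean $\mu(x)$.

Let $\pi_1,\dots,\pi_M$ be admissible policies, and let $\psi=\frac1M\sum_m\pi_m$ be the average of their trajectory distributions. We call them a *$(w,L)$-family* if there are sets $E_1,\dots,E_M$ of trajectories such that

$$
\pi_m(E_m)=w>0\qquad\text{and}\qquad\pi_m(x)\ge L\psi(x)>0\quad\text{for all }x\in E_m .
$$

Evaluating $Q_\tau$ at the uniform prior shows that

$$
1+\mathcal C(\{\pi_1,\dots,\pi_M\})\ge wL.\tag{7}
$$

### 4.1 From Families to Regret

The following argument is a change of measure in the style of Auer et al. (2002). We add a small loss on informative trajectories, so that no admissible policy can explore them for free.

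**Lemma 5.** *Suppose there is a $(w,L)$-family of size $M$ with $L\ge64$. For every $T$, there is an admissible class of at most $M+1$ policies against which every learner has*

$$
R_T\ge\tfrac1{128}\min\{wT,\sqrt{wLT}\}
$$

*in some environment $\mu$.*

**Proof.** Define $g(x)=\frac LM\sum_m\mathbb I\{x\in E_m\}$. Then

$$
\psi(x)g(x)\le\frac1M\sum_m\pi_m(x)\,\mathbb I\{x\in E_m\}.
$$

The right side is at most $\psi(x)$, and its sum over $x$ is $w$. Hence $0\le g\le1$ and $\langle\psi,g\rangle\le w$.

Set $\Delta=\frac1{16}\min\{1,\sqrt{L/(wT)}\}$, so that the claimed bound is $\Delta wT/8$. Define

$$
\mu_0=\frac12+\frac\Delta8\,g,\qquad\mu_m=\mu_0-\Delta\,\mathbb I_{E_m}\quad(1\le m\le M).
$$

All these means lie in $[1/4,3/4]$. For each of the $M+1$ environments, put into $\Pi$ a policy that is optimal among all admissible policies.

Fix a learner, and let $Y_m=\sum_t\xi_t(E_m)$. Some $\pi_m$ has $\langle\pi_m,g\rangle\le w$, so the regret under $\mu_0$ is at least

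$$
\frac\Delta8\Big(\mathbb E_0\sum_t\langle\xi_t,g\rangle-wT\Big)=\frac\Delta8\Big(\frac LM\sum_m\mathbb E_0Y_m-wT\Big).
$$

We are done unless $\frac1M\sum_m\mathbb E_0Y_m\le2wT/L$. In that case, the average over $m$ of $L\,\mathbb E_0Y_m/(2wT)+\langle\pi_m,g\rangle/w$ is at most $2$. We can therefore fix an $m$ with

$$
\mathbb E_0Y_m\le4wT/L\qquad\text{and}\qquad\langle\pi_m,g\rangle\le2w.
$$

Markov's inequality gives $\mathbb P_0(Y_m>wT/4)\le16/L\le1/4$. The KL divergence between Bernoulli distributions with means $s$ and $s'$ is at most $(s-s')^2/(s'(1-s'))$. By the chain rule, the laws of the interaction satisfy

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_m)\le\tfrac{16}3\Delta^2\,\mathbb E_0Y_m\le\tfrac1{12}.
$$

Pinsker's inequality now gives $\mathbb P_m(Y_m\le wT/4)\ge1/2$. On this event,

$$
\sum_t\langle\xi_t-\pi_m,\mu_m\rangle\ge\Delta wT-\frac\Delta8\cdot2wT-\Delta Y_m\ge\frac{\Delta wT}2 .
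$$

Replacing $\pi_m$ by the optimal policy for $\mu_m$ can only increase the left side, and makes it nonnegative on every run. The regret under $\mu_m$ is thus at least $\Delta wT/4$. ∎

### 4.2 Policies with a Common Fallback

Each policy in our construction follows its own sequence of rules for as long as the sampled actions have a prescribed type. After the first failure, it switches permanently to a common fallback. On a trajectory that suits one policy, a competitor must either pass every test, which few do, or switch to a fallback that explains the trajectory poorly. These two cases produce $I$ and $J$.

**Lemma 6.** *There are constants $c_1$ and $H_1$, depending only on $\Theta$, with the following property. For every $P\in\mathcal P$ and $H\ge H_1$, there is a $(w,L)$-family of size at most $|\Theta|^{H-1}$ with*

$$
\log w\ge-HD-c_1\sqrt{H\log H},\qquad\log L\ge H\min\{I,J\}-c_1\sqrt{H\log H}.
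$$

**Proof.** All implicit constants depend only on $\Theta$. Set

$$
n=\lceil\sqrt{H\log H}\,\rceil,\qquad k=\lfloor(H-1)/n\rfloor,\qquad B_n=(n+1)^{|\Theta|^2K}.
$$

Round $P$ to a type of length $n$, changing each entry by at most $1/n$ and keeping zero entries at zero. The finite quantities among $D,I,J$ are linear combinations of entropies and bounded linear functions of $P$, so they change by $O(\log n/n)$. Since $H\log n/n=O(\sqrt{H\log H})$, we may assume that $P$ is itself a type.

*Blocks.* Fix $\mathbf u\in\Theta^n$ of type $P_U$. Let $\mathcal W$ be the set of words $\mathbf v\in\Theta^n$ such that $(\mathbf u,\mathbf v)$ has type $P_{UV}$. Say that $\mathbf a\in\mathcal A^n$ *matches* $\mathbf v$ if $(\mathbf u,\mathbf v,\mathbf a)$ has type $P$. Write $\mathbf v(\mathbf a)=\prod_iv_i(a_i)$, and similarly for $\mathbf u$. We use three facts.

1. If $\mathbf a$ matches $\mathbf v$, then $\mathbf v(\mathbf a)=b$, where $b=e^{n\mathbb E\log V(A)}$. In the regular case, also $\mathbf u(\mathbf a)=be^{-nJ}$.
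2. Actions drawn from $\mathbf v\in\mathcal W$ match $\mathbf v$ with a probability $w_0$ that does not depend on $\mathbf v$. By (2), $w_0\ge b\,e^{n\operatorname{Ent}(A\mid U,V)}/B_n=e^{-nD}/B_n$.
3. Any $\mathbf a$ matches at most a fraction $B_ne^{-nI}$ of $\mathcal W$. Indeed, by (2), it matches at most $e^{n\operatorname{Ent}(V\mid U,A)}$ words, while $|\mathcal W|\ge e^{n\operatorname{Ent}(V\mid U)}/B_n$.

*Policies.* Divide the first $nk$ steps into $k$ blocks of length $n$. Index the policies by $m=(\mathbf v_1,\dots,\mathbf v_k)\in\mathcal W^k$, so that there are at most $|\Theta|^{H-1}$ of them. In block $j$, policy $\pi_m$ follows $\mathbf v_j$ if every earlier block $i$ matched $\mathbf v_i$. Otherwise, it follows $\mathbf u$.

*The regular case.* After step $nk$, all policies use one common rule. Let $E_m$ consist of the trajectories in which every block matches the corresponding word of $m$. By fact 2, $\pi_m(E_m)=w$ with $w=w_0^k$.

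Fix $x\in E_m$, and let $\kappa=\max_{\theta,\theta',a}\theta(a)/\theta'(a)$. For an index $m'$, let $j$ be the number of consecutive initial blocks of $x$ that match the words of $m'$. Suppose $j<k$, and consider the ratio $\pi_{m'}(x)/\pi_m(x)$ block by block.

- The first $j$ blocks each contribute $1$, by fact 1.
- Block $j+1$ contributes at most $\kappa^n$.
- Each later block contributes $e^{-nJ}$, because $\pi_{m'}$ follows $\mathbf u$ there while the block matches the word of $m$.

Since $J\le\log\kappa$, we obtain

$$
\frac{\pi_{m'}(x)}{\pi_m(x)}\le\kappa^{2n}e^{-n(k-j)J}.
$$

This also holds for $j=k$, when the ratio is $1$. By fact 3, the fraction of indices $m'$ with a given value of $j$ is at most $(B_ne^{-nI})^j$. Averaging over $m'$ gives

$$
\frac{\psi(x)}{\pi_m(x)}\le\kappa^{2n}\sum_{j=0}^kB_n^{\,j}\,e^{-njI-n(k-j)J}\le(k+1)\,\kappa^{2n}B_n^{\,k}\,e^{-nk\min\{I,J\}}.
$$

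We take $1/L$ to be the last expression.

*The singular case.* There are rules $\theta^+,\theta^-$ and an action $a^*$ with $\theta^+(a^*)>0=\theta^-(a^*)$. At step $nk+1$, a policy uses $\theta^+$ if all its blocks matched, and $\theta^-$ otherwise. Afterwards, all policies use one common rule.

Let $E_m$ consist of the trajectories in the support of $\pi_m$ whose action at step $nk+1$ is $a^*$. Then $\pi_m(E_m)=w$ with $w=w_0^k\,\theta^+(a^*)$. For $x\in E_m$, the ratio $\pi_{m'}(x)/\pi_m(x)$ is $1$ if all blocks of $x$ match the words of $m'$, and $0$ otherwise. By fact 3, we may take $1/L=B_n^{\,k}e^{-nkI}$.

In both cases, $D$ and $\min\{I,J\}$ are $O(1)$. Moreover, $H-nk\le n$ and $n+k\log B_n=O(\sqrt{H\log H})$. The stated bounds follow. ∎

### 4.3 The Matching Exponent

**Theorem 7.** *There are constants $c$ and $H_0$, depending only on $\Theta$, such that the following hold in the tree MDP for all $H\ge H_0$.*

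*(a) Some admissible class of at most $|\Theta|^H$ policies satisfies*

$$
1+\mathcal C(\Pi)\ge(1+\mathcal C_{\rm fb})^He^{-c\sqrt{H\log H}}.
$$

*(b) For every $T\ge1$, there is an admissible class of at most $|\Theta|^H$ policies against which every learner has, in some i.i.d. environment,*

$$
R_T\ge e^{Hr(\beta)-c\sqrt{H\log H}}.
$$

**Proof.** For (a), apply Lemma 6 to a maximizer of (3) and use (7).

For (b), use Proposition 2(b) to choose a maximizer of (4) with $\min\{I,J\}\ge\mathcal C_{\rm KL}>0$. The family from Lemma 6 then has $L\ge64$ once $H$ exceeds a constant that does not depend on $T$. Since $T=e^{\beta H}$,

$$
\log\min\{wT,\sqrt{wLT}\}\ge H\min\Big\{\beta-D,\ \frac{\beta+\min\{I,J\}-D}2\Big\}-c_1\sqrt{H\log H}.
$$

The minimum on the right is $r(\beta)$, and Lemma 5 completes the proof. ∎

Let $R^*(H,N,T)$ be the largest minimax regret over all MDPs and all admissible classes of at most $N$ policies. Whenever $N\ge|\Theta|^H$ and $\log\log N=o(H)$, Theorems 4 and 7 give

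$$
\log R^*(H,N,T)=H\,r\Big(\frac{\log T}H\Big)+o(H),\qquad\text{uniformly in }T.
$$

This holds whether or not the learner is required to play within the class.

## 5 Two Easier Problems

The lower bound uses policies that react to the past, and it charges the learner for exploring. We now show that removing either feature can lower the exponential rate.

### 5.1 Open-Loop Policies

For finite sets of distributions $\Theta$ and $\Phi$, let $\Theta\otimes\Phi$ be the set of products $\theta\otimes\phi$.

**Proposition 8.**

*(a) If $|\Theta|=2$, then $1+\mathcal C(\Theta\otimes\Phi)=(1+\mathcal C(\Theta))(1+\mathcal C(\Phi))$ for every $\Phi$.*

*(b) There are sets $\Theta_n$ and $\Phi_n$ with $\mathcal C(\Theta_n)\to0$ and $\mathcal C(\Phi_n)\to0$, but $\mathcal C(\Theta_n\otimes\Phi_n)\to\infty$.*

**Proof.** (a) Product priors show that the left side is at least the right side. For the converse, it suffices to consider a prior $\tau$ of full support, because $Q_\tau$ is lower semicontinuous.

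Write $\Theta=\{\theta_0,\theta_1\}$. For a possible outcome $y$ of $\Phi$, put $f_i=\sum_\phi\tau(\theta_i,\phi)\phi(y)^2$ and $b_i=\sum_\phi\tau(\theta_i,\phi)\phi(y)$. Let $\nu_y$ be the prior on $\Theta$ proportional to $(b_0,b_1)$. The contribution of $y$ to $1+Q_\tau$ is

$$
\sum_a\frac{f_0\theta_0(a)^2+f_1\theta_1(a)^2}{b_0\theta_0(a)+b_1\theta_1(a)}=\sum_a\theta_0(a)\,\frac{f_0\theta_0(a)+f_1\theta_1(a)}{b_0\theta_0(a)+b_1\theta_1(a)}+\frac{f_1}{b_1}\,Q_{\nu_y}(\Theta).
$$

This identity holds because

$$
Q_{\nu_y}(\Theta)=b_1\sum_a\frac{\theta_1(a)(\theta_1(a)-\theta_0(a))}{b_0\theta_0(a)+b_1\theta_1(a)}.
$$

Bound $Q_{\nu_y}(\Theta)$ by $\mathcal C(\Theta)$ and sum over $y$. For fixed $a$, the first fraction on the right side of the identity sums to $1+Q_{\tau'}(\Phi)$, where $\tau'(\phi)\propto\sum_i\tau(\theta_i,\phi)\theta_i(a)$. Likewise, $\sum_yf_1/b_1\le1+\mathcal C(\Phi)$. The claim follows.

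(b) We adapt the classical pairing of a graph with its complement (see Lovász, 1979). Let $G$ be a graph on $[n]$ with closed neighbourhoods $G[v]$, where $n\ge16$, and let $s=n^{-1/4}$. For $(v,i)\in[n]^2$, define a distribution on $[n]^2\cup\{\bot\}$ by

$$
\theta_{v,i}(u,j)=\frac s{n^2}\,\mathbb I\{u\in G[v]\}+\frac sn\,\mathbb I\{(u,j)=(v,i)\},
$$

with the remaining mass on $\bot$. Call this set $\Theta_G$.

Fix a prior $\tau$, and let $\bar\tau$ be its marginal on vertices. The ratio $Z_2(x)/Z_1(x)$ is the posterior mean of $\theta(x)$ given $x$. It is at most $1$ at $\bot$. At $(u,j)$, the posterior weight of $\theta_{u,j}$ is at most $(n+1)\tau(u,j)/\bar\tau(G[u])$. Hence

$$
Q_\tau(\Theta_G)\le s+2s\sum_{u:\,\bar\tau(u)>0}\frac{\bar\tau(u)}{\bar\tau(G[u])}\le3s\,\alpha(G).
$$

The last step uses that the sum is at most the independence number $\alpha(G)$ (Mannor and Shamir, 2011). By Erdős (1947), we can choose $G$ so that both $G$ and its complement $\bar G$ have independence number $O(\log n)$. The capacities of $\Theta_G$ and $\Theta_{\bar G}$ then tend to zero.

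On their product, take the uniform prior over the $n^3$ index pairs $((v,i),(v,i'))$. An outcome $((u,j),(u,j'))$ can only arise from $v=u$, since $G[v]\cap\bar G[v]=\{v\}$. At such an outcome, $Z_2/Z_1$ is a product of two factors, each at least $(s/n)^2/(2s/n)=s/(2n)$. There are $n^3$ such outcomes, so $1+\mathcal C(\Theta_G\otimes\Theta_{\bar G})\ge\sqrt n/4$. ∎

Call a policy open-loop if it follows a fixed sequence of rules. For a class of such policies, the transition probabilities sum out of $Q_\tau$. When $|\Theta|=2$, part (a) therefore gives $1+\mathcal C(\Pi)\le(1+\mathcal C)^H$, and the proof of Theorem 4 with $\gamma=1$ gives regret at most $2\sqrt{(1+\mathcal C)^HT\log N}$. For large $T$, reactive policies are thus exponentially harder to compete with whenever $\mathcal C<\mathcal V$. Part (b) shows that the product rule fails for larger sets even without feedback.

### 5.2 Best Policy Identification

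**Proposition 9.** *Suppose the losses are i.i.d. Using $T$ episodes of a single admissible policy, one can find, with probability at least $1-\delta$, a member of $\Pi$ whose expected loss is within $O\big(\sqrt{(1+\mathcal C)^H\log(N/\delta)/T}\big)$ of the best.*

**Proof.** Let $\psi$ range over the members of $\operatorname{co}(\Theta)$ with full support. The minimax theorem gives

$$
\inf_\psi\max_\theta\chi^2(\theta\,\|\,\psi)=\max_\tau\inf_\psi\sum_\theta\tau(\theta)\chi^2(\theta\,\|\,\psi)\le\mathcal C.
$$

Choose $\psi$ with $\chi^2(\theta\,\|\,\psi)\le\mathcal C+1/H$ for all $\theta\in\Theta$. By convexity, the same bound holds on $\operatorname{co}(\Theta)$.

Execute $\psi$ in every state. Conditioning one step at a time shows that the importance weight of any $\pi\in\Pi$ has second moment at most $e(1+\mathcal C)^H$. From $T$ samples of variance at most $v$, the median-of-means estimator has error $O(\sqrt{v\log(1/\delta')/T})$ with probability $1-\delta'$ (Lugosi and Mendelson, 2019). Apply it to each policy's importance-weighted losses with $\delta'=\delta/N$, and return the policy with the smallest estimate. ∎

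For $T\ge e^{\beta_0H}$, the worst-case *average regret* is at least $e^{-o(H)}\sqrt{(1+\mathcal C_{\rm fb})^H/T}$. Whenever $\mathcal C<\mathcal V$, this is exponentially larger than the identification error on the same instances.

## 6 Conclusions and Future Directions

Unlike Shannon capacity, chi-squared capacity can increase under feedback, and the increase is paid for in regret. We have determined the resulting growth rate, together with the exponent of the worst-case regret for every number of episodes.

Several questions remain. Our bounds differ by a factor $e^{O(\sqrt{H\log H})}\sqrt{\log N}$, and we do not know whether the first factor can be made polynomial in $H$. The lower bound requires the learner's action distributions to lie in $\operatorname{co}(\Theta)$, and a learner free to choose any action might achieve a smaller exponent. Finally, the open-loop rate for more than two rules is undetermined. Proposition 8(b) suggests that it is related to zero-error capacities of graphs.

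## References

S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory*, 19, 1973.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

N. Cesa-Bianchi, K. Eldowa, E. Esposito, and J. Olkhovskaya. Improved regret bounds for bandits with expert advice. arXiv:2406.16802, 2024.

I. Csiszár and J. Körner. Feedback does not affect the reliability function of a DMC at rates above capacity. *IEEE Transactions on Information Theory*, 28, 1982.

I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Second edition, Cambridge University Press, 2011.

H. Drazkowski, W.-C. Lee, F. Orabona, and Y. Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989, 2026.

G. Dueck and J. Körner. Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Transactions on Information Theory*, 25, 1979.

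K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

P. Erdős. Some remarks on the theory of graphs. *Bulletin of the American Mathematical Society*, 53, 1947.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, and J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

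G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19, 2019.

S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.

H. B. McMahan and M. Streeter. Tighter bounds for multi-armed bandits with expert advice. *COLT*, 2009.

A. M. Metelli, M. Papini, P. D'Oro, and M. Restelli. Policy optimization as online learning with mediator feedback. *AAAI*, 2021.

M. Papini, A. M. Metelli, L. Lupo, and M. Restelli. Optimistic policy optimization via multiple importance sampling. *ICML*, 2019.

C. E. Shannon. The zero error capacity of a noisy channel. *IRE Transactions on Information Theory*, 2, 1956.

A. B. Wagner, N. V. Shende, and Y. Altuğ. A new method for employing feedback to improve coding performance. *IEEE Transactions on Information Theory*, 66, 2020.

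H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Transactions on Information Theory*, 25, 1979.
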